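# The exact order of convergence of the Riemannian symmetric rank-one trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Absil and Gallivan proved that the Riemannian symmetric rank-one trust-region method (RTR-SR1) converges $(d+1)$-step q-superlinearly on a $d$-dimensional manifold, provided that the Hessian approximations are bounded and no update is skipped. We determine its exact worst-case q-order over any number $m$ of steps. Suppose that the Hessian is Lipschitz and the subproblems are solved accurately enough. Then, on every run that tends to a nondegenerate minimizer and skips finitely many updates, the errors satisfy $e_{k+m}=O(e_k^{q_m})$, where $q_0=\dots=q_d=1$ and $q_m=q_{m-1}+q_{m-d-1}$. The convergence is thus $(d+1)$-step q-quadratic, and it is also q-superlinear. No boundedness, linear independence or genericity is assumed. A single example attains all the exponents, and the results extend to Hölder continuous Hessians. Repeated skipping can make the convergence merely linear. If each skip is replaced by a rank-two correction that uses one more gradient, then the same rates hold with no assumption on the updates.

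**Key words:** Riemannian optimization; symmetric rank-one update; trust region; q-order; r-order

**Mathematics Subject Classification:** 65K05, 90C48, 90C53

## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold of dimension $d$. This paper concerns the speed at which the problem

$$\min_{x\in\mathcal M} f(x)\tag{1}$$

is solved by the RTR-SR1 method of Huang, Absil and Gallivan [HAG15], a trust-region method whose model Hessian $\mathcal B_k$ comes from the symmetric rank-one (SR1) formula. Write $e_k=\operatorname{dist}(x_k,x^*)$, where the limit $x^*$ of the iterates is a nondegenerate minimizer. The main result of that work [HAG15, Theorem 3.18] is that $e_{k+d+1}/e_k\to0$. It extends the Euclidean theorem of Byrd, Khalfan and Schnabel [BKS96]. Both theorems assume that $\{\mathcal B_k\}$ is bounded and that the safeguard on the SR1 denominator never causes an update to be skipped.

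Faster rates are known under stronger assumptions or for other methods. Conn, Gould and Toint [CGT91] showed that the SR1 matrices converge to the Hessian if the steps are uniformly linearly independent. For a line search SR1 method with bounded positive definite matrices, Khalfan, Byrd and Schnabel [KBS93] obtained $2d$-step q-quadratic convergence. Superlinear rates for modified SR1 updates are given in [Spe01, YLCZ23]. The positive root of $t^{d+1}=t^d+1$ is the classical r-order bound for the sequential secant method with uniformly independent steps [OR70, §11.3]; see also [Sch74]. The result closest to ours is due to Griewank, Schlenkrich and Walther [GSW08], who obtained this r-order without an independence assumption for an adjoint Broyden method, which uses products with the exact Jacobian. Recently, Kumada, Marumo and Takeda [KMT26] proved a doubly exponential rate for a BFGS method that uses exact extreme generalized eigenpairs of the Hessian.

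In this paper, we find the exact multistep orders of RTR-SR1 itself. Let $\alpha\in(0,1]$ be a Hölder exponent of the Hessian, and define

$$q_0=\dots=q_d=1,\qquad q_m=q_{m-1}+\alpha\,q_{m-d-1}\quad(m>d).\tag{2}$$

Theorem 3.8 shows that, if finitely many updates are skipped, then $e_{k+1}/e_k\to0$ and there are $\Lambda$ and $k_0$ such that

$$\Lambda e_{k+m}\le(\Lambda e_k)^{q_m}\qquad\text{for all }k\ge k_0\text{ and all }m\ge0.\tag{3}$$

The boundedness of $\{\mathcal B_k\}$ is proved along the way. For $\alpha=1$, the bound gives order $2$ over the $d+1$ steps for which [HAG15, BKS96] give a superlinear rate. It gives order $d+1$ over the $2d$ steps for which [KBS93] gives order $2$. Theorem 4.3 shows that none of the exponents $q_m$ can be increased.

We also settle the role of the assumption on skipped updates. It cannot simply be deleted, since RTR-SR1 may then converge only linearly, even on a quadratic (Proposition 4.4). It can be deleted if each skip is replaced by a suitable rank-two correction. The amended method coincides with RTR-SR1 on every run covered by [HAG15, Theorem 3.18].

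Section 2 states the method and its amendment. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 concludes.

## 2 The Riemannian SR1 trust-region method

We use the standard notions of [AMS08]. The metric is $\langle\cdot,\cdot\rangle$, and $a^\flat=\langle a,\cdot\rangle$. The retraction $R$ and the vector transport $\mathcal T_s:\mathrm T_x\mathcal M\to\mathrm T_{R_x(s)}\mathcal M$ are smooth, and $\mathcal T_s$ is isometric. We abbreviate

$$g_k=\operatorname{grad}f(x_k),\qquad Y_k(s)=\mathcal T_s^{-1}\operatorname{grad}f(R_{x_k}(s))-g_k .$$

**Algorithm 1** (RTR-SR1, with two options for a small denominator)

*Input:* $x_0$, a symmetric $\mathcal B_0$, $\Delta_0>0$, $\nu\in(0,1)$, $c\in(0,0.1)$, and $0<\tau_1<1<\tau_2$. For $k=0,1,\dots$:

1. Find $s_k$ that approximately minimizes $m_k(s)=f(x_k)+\langle g_k,s\rangle+\frac12\langle s,\mathcal B_ks\rangle$ over $\|s\|\le\Delta_k$.
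2. Set $\rho_k=\dfrac{f(x_k)-f(R_{x_k}(s_k))}{m_k(0)-m_k(s_k)}$, $\;y_k=Y_k(s_k)$, and $r_k=y_k-\mathcal B_ks_k$.
3. If $|\langle s_k,r_k\rangle|\ge\nu\|s_k\|\|r_k\|$, set $\tilde{\mathcal B}_{k+1}=\mathcal B_k+r_kr_k^\flat/\langle s_k,r_k\rangle$, the last term being zero if $r_k=0$. Otherwise use one of the following options.
   - *Skip:* set $\tilde{\mathcal B}_{k+1}=\mathcal B_k$.
   - *Probe:* with $w=r_k/\|r_k\|$ and $z=Y_k(\|s_k\|w)/\|s_k\|-\mathcal B_kw$, set
   $$\tilde{\mathcal B}_{k+1}=\mathcal B_k+zw^\flat+wz^\flat-\langle z,w\rangle ww^\flat.\tag{4}$$
4. If $\rho_k>c$, accept the step: $x_{k+1}=R_{x_k}(s_k)$ and $\mathcal B_{k+1}=\mathcal T_{s_k}\tilde{\mathcal B}_{k+1}\mathcal T_{s_k}^{-1}$. Otherwise set $x_{k+1}=x_k$ and $\mathcal B_{k+1}=\tilde{\mathcal B}_{k+1}$.
5. Set $\Delta_{k+1}=\tau_2\Delta_k$ if $\rho_k>3/4$ and $\|s_k\|\ge0.8\Delta_k$. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\rho_k<0.1$. Otherwise set $\Delta_{k+1}=\Delta_k$.

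### 2.1 Comments on Algorithm 1

With the skip option, this is [HAG15, Algorithm 1]. The probe option costs one additional gradient and $O(d^2)$ operations, and only at those iterations where the test in Step 3 fails.

Formula (4) is Powell's symmetric Broyden update [Pow70], applied along the residual instead of the step. The residual direction is borrowed from the adjoint Broyden method [GSW08, SGW10]. A different rank-two fallback for SR1 was proposed by Fletcher [Fle05].

## 3 Convergence analysis

### 3.1 Notation and standing assumptions

We consider an infinite run of Algorithm 1 with $g_k\neq0$ for all $k$. The four assumptions below stand throughout Section 3.

**Assumption 3.1.** *The function $f$ is $C^2$, $x_k\to x^*$, $\operatorname{grad}f(x^*)=0$, and $\operatorname{Hess}f(x^*)$ is positive definite.*

**Assumption 3.2.** *For some $\alpha\in(0,1]$, as $\zeta\to0$ in $\mathrm T_{x^*}\mathcal M$,*

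$$\|\operatorname{Hess}f(R_{x^*}(\zeta))-\mathcal T_\zeta\operatorname{Hess}f(x^*)\mathcal T_\zeta^{-1}\|=O(\|\zeta\|^\alpha).$$

**Assumption 3.3.** *There are $c_1,c_2>0$ and $\theta\ge\alpha$ such that*

$$m_k(0)-m_k(s_k)\ge c_1\|g_k\|\min\{\Delta_k,\;c_2\|g_k\|/\|\mathcal B_k\|\},\tag{5}$$

$$\|\mathcal B_ks_k+g_k\|\le\|g_k\|^{1+\theta}\quad\text{whenever }\|s_k\|\le0.8\Delta_k.\tag{6}$$

**Assumption 3.4.** *The accepted steps tend to zero.*

Conditions (5) and (6) are [HAG15, (9) and (10)]. Assumption 3.4 prevents a long step from wrapping around the manifold and returning near $x^*$. It is automatic in $\mathbb R^d$ with $R_x(s)=x+s$, and on the sphere with $R_x(s)=(x+s)/\|x+s\|$. It also follows from [HAG15, Assumption 3.6], which gives $s_k\to0$ by [HAG15, Lemma 3.6]. Hence the hypotheses of [HAG15, Theorem 3.18] imply ours, with $\alpha=\min\{\theta,1\}$.

Fix a smooth orthonormal frame near $x^*$, and identify tangent vectors and operators with their coordinates. Let $H$ and $B_k$ be the matrices of $\operatorname{Hess}f(x^*)$ and $\mathcal B_k$, and put

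$$u_k=\frac{s_k}{\|s_k\|},\qquad\eta_k=\frac{\|r_k\|}{\|s_k\|},\qquad\varepsilon_k=(e_k+\|s_k\|)^\alpha,\qquad h_k=(f(x_k)-f(x^*))^{1/2}.$$

By (5), $s_k\ne0$ and $\{h_k\}$ is nonincreasing. The letters $C$ and $a_i$ denote positive constants that may depend on the run but not on the iteration indices. The symbol $\asymp$ means equality up to such constant factors.

Let $\sigma_1(F)\ge\dots\ge\sigma_d(F)$ be the singular values of a matrix $F$. Define

$$\pi_i(F)=\sigma_1(F)\cdots\sigma_i(F),\qquad V(F)=\sum_{i=1}^dW^i\sigma_i(F),\qquad W=6/\nu^2,$$

with $\pi_0=1$ and $\pi_{d+1}=0$. The function $V$ is orthogonally invariant, is Lipschitz by Weyl's inequality, and satisfies $V(F)\ge\|F\|$.

Finally, let $\varphi>1$ be the positive root of $\varphi^{d+1}=\varphi^d+\alpha$. Induction on (2) gives

$$q_m=1+\alpha\sum_{0\le j<m-d}q_j,\qquad\varphi^{m-d}\le q_m\le\varphi^m.\tag{7}$$

The *$m$-step q-order* of the run is $\liminf_k\log e_{k+m}/\log e_k$. Its *r-order* is $\liminf_k(\log(1/e_k))^{1/k}$.

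### 3.2 Preparation lemmas

The first lemma contains all the geometry that we need. It is a Hölder version of estimates used in [HAG15, §3.4].

**Lemma 3.1.** *Let $x$ be near $x^*$, let $s\in\mathrm T_x\mathcal M$ be small, and put $e=\operatorname{dist}(x,x^*)$, $\varepsilon=(e+\|s\|)^\alpha$, and $g=\operatorname{grad}f$. The matrix of $\mathcal T_s$ is orthogonal and equals $I+O(\|s\|)$. Moreover,*

$$\|\mathcal T_s^{-1}g(R_x(s))-g(x)-Hs\|\le C\varepsilon\|s\|,\tag{8}$$

$$|f(R_x(s))-f(x)-g(x)^Ts-\tfrac12s^THs|\le C\varepsilon\|s\|^2,\tag{9}$$

$$\operatorname{dist}(x,R_x(s))\asymp\|s\|,\qquad\|g(x)\|\asymp e\asymp(f(x)-f(x^*))^{1/2}.\tag{10}$$

*Proof.* The claim on $\mathcal T_s$ and the first part of (10) follow from smoothness, since $\mathcal T_0$ and $\mathrm DR_x(0)$ are the identity.

Let $x(t)=R_x(ts)$ for $t\in[0,1]$. In the frame, $x'(t)=s+O(\|s\|^2)$ and $g(x(t))=O(e+\|s\|)$. By Assumption 3.2, $\operatorname{Hess}f(x(t))=H+O(\varepsilon)$. The connection coefficients of the frame are bounded, so

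$$\tfrac{d}{dt}g(x(t))=\operatorname{Hess}f(x(t))\,x'(t)+O(\|g(x(t))\|\,\|s\|)=Hs+O(\varepsilon\|s\|).$$

Thus $g(x(t))=g(x)+tHs+O(\varepsilon\|s\|)$. Since $(\mathcal T_s^{-1}-I)g(x(1))=O(\varepsilon\|s\|)$, we get (8). Integrating $\frac d{dt}f(x(t))=g(x(t))^Tx'(t)$ gives (9). The rest of (10) follows from (8) and (9) with base point $x^*$, because $H$ is positive definite. □

On a quadratic, the SR1 update lowers the rank of the error matrix by one. The next lemma gives two quantitative forms of this classical fact. Both are stable under perturbation, and both also hold for the probe.

**Lemma 3.2.** *Let $F$ be symmetric, let $\|u\|=1$, and put $\eta=\|Fu\|$. If $\eta=0$, let $F^+=F$. Otherwise put $w=Fu/\eta$ and $P=I-ww^T$, and suppose that either*

$$|u^Tw|\ge\nu\quad\text{and}\quad F^+=F-\frac{Fuu^TF}{u^TFu},\tag{11}$$

*or $F^+=PFP$. Then, with $K_0=(2/\nu)^d$,*

$$\pi_i(F^+)\le K_0\pi_i(F),\qquad\eta\,\pi_i(F^+)\le K_0\pi_{i+1}(F)\qquad(0\le i\le d),\tag{12}$$

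$$V(F^+)\le V(F)-\eta.\tag{13}$$

*Proof.* We may assume $\eta>0$. Write $\sigma_i=\sigma_i(F)$. In case (11) we have $F^+=ZF$, where $Z=I-wu^T/(u^Tw)$ satisfies $\|Z\|\le2/\nu$ and $Z=ZP$. In both cases, therefore,

$$\sigma_i(F^+)\le(2/\nu)\sigma_i(PF)\le(2/\nu)\sigma_i.$$

This gives the first part of (12).

Let $z_1,\dots,z_i$ be the $i$ leading right singular vectors of $PF$. The parallelepiped spanned by $Fu,Fz_1,\dots,Fz_i$ has volume $\eta\,\pi_i(PF)$. It is the image under $F$ of a parallelepiped of volume at most $1$, so $\eta\,\pi_i(PF)\le\pi_{i+1}(F)$. This proves the second part of (12).

We next prove (13) in case (11). Let $l$ be the largest index with $\sigma_l>\nu\eta/2$. It exists because $\sigma_1\ge\eta$. For $l\le i<d$, let $\mathcal K$ be spanned by the eigenvectors of $F$ corresponding to $\sigma_{i+1},\dots,\sigma_d$, and let $u_\perp$ be the component of $u$ orthogonal to $\mathcal K$. Then

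$$\nu\eta\le|u^TFu|\le\sigma_{i+1}+\|u_\perp\|\eta,$$

so $\|u_\perp\|\ge\nu/2$. A unit vector $v=v'+tu$ with $v'\in\mathcal K$ thus has $|t|\le2/\nu$ and $\|v'\|\le3/\nu$. Since $F^+u=0$, we obtain $\|F^+v\|=\|ZFv'\|\le W\sigma_{i+1}$. The space $\mathcal K+\mathbb Ru$ has dimension $d-i+1$, so the minimax principle gives

$$\sigma_i(F^+)\le W\sigma_{i+1}\qquad(l\le i<d).$$

Also $\sigma_d(F^+)=0$. For $i<l$, the bound $\|F^+-F\|\le\eta/\nu$ gives $\sigma_i(F^+)\le\sigma_i+\eta/\nu$. Summing, and using $\sum_{1\le i<l}W^i\le W^l\nu^2/4$, we find

$$V(F^+)\le V(F)-W^l\sigma_l+\frac\eta\nu\sum_{1\le i<l}W^i\le V(F)-\frac{W^l\nu\eta}4\le V(F)-\eta.$$

It remains to treat $F^+=PFP$. Let $|F|=(F^2)^{1/2}$ and $T=\operatorname{tr}|F|$. Jensen's inequality gives $w^T|F|w=u^T|F|^3u/\eta^2\ge\eta$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$\sum_i\sigma_i(F^+)\le\sum_i\sigma_i(PF)\le\big\|P|F|^{1/2}\big\|_{\mathrm F}\,\big\||F|^{1/2}\big\|_{\mathrm F}\le\sqrt{(T-\eta)T}\le T-\eta/2.$$

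No singular value increases in this case, and every weight in $V$ exceeds $2$. Hence (13) holds. □

### 3.3 Local convergence analysis

We first control the rejected steps, as in [HAG15, Lemma 3.6].

**Lemma 3.3.** *We have $\varepsilon_k\to0$. If $\sum h_k^\alpha<\infty$, then $\sum\varepsilon_k<\infty$.*

*Proof.* For large $k$, Assumption 3.4 and (10) show that an accepted step satisfies $\|s_k\|\le C(e_k+e_{k+1})\le Ch_k$. The radius grows only at accepted steps with $\Delta_k\le1.25\|s_k\|$. Hence there is a constant $a_0$ such that, for large $k$,

$$\Delta_{k+1}\le\max\{\Delta_k,a_0h_k\},\qquad\Delta_{k+1}=\tau_1\Delta_k\ \text{ if }s_k\text{ is rejected}.\tag{14}$$

Suppose that infinitely many steps are rejected, and fix a large $j$. By (14), the radius eventually falls below $a_0h_j$ and never exceeds that value again. Thus $\Delta_k\to0$. It follows that $s_k\to0$ in all cases, and so $\varepsilon_k\to0$.

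Raising (14) to the power $\alpha$ and summing gives

$$(1-\tau_1^\alpha)\sum_{k\text{ rejected}}\Delta_k^\alpha\le C+a_0^\alpha\sum_kh_k^\alpha.$$

Together with the bound on the accepted steps, this proves the second claim. □

From now on we discard finitely many iterations, so that Lemma 3.1 applies to every step and every probe. The next lemma expresses the matrix recursion as a perturbation of Lemma 3.2. Because the transport is isometric, the size of the perturbation does not involve $\|B_k\|$.

**Lemma 3.4.** *There are symmetric matrices $F_k$ and $N_k$ and orthogonal matrices $Q_k$ such that $\|F_k-(B_k-H)\|\le C\varepsilon_k$, $\|F_ku_k\|=\eta_k$, and*

$$F_{k+1}=Q_k(F_k^++N_k)Q_k^T,\qquad\|N_k\|\le C(\varepsilon_k+\varepsilon_{k+1}).\tag{15}$$

*Here $F_k^+=F_k$ if the update is skipped. Otherwise $F_k^+$ is obtained from $(F_k,u_k)$ as in Lemma 3.2.*

*Proof.* Let $a=(y_k-Hs_k)/\|s_k\|$ and

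$$A_k=H+au_k^T+u_ka^T-(a^Tu_k)u_ku_k^T.$$

Then $A_ks_k=y_k$, and $\|A_k-H\|\le C\varepsilon_k$ by (8). Put $F_k=B_k-A_k$, so that $r_k=-F_ks_k$.

For an SR1 update or a skip, $\tilde B_{k+1}-A_k=F_k^+$. For a probe, (8) gives $z=-F_kw+O(\varepsilon_k)$, and (4) becomes

$$\tilde B_{k+1}-A_k=(I-ww^T)F_k(I-ww^T)+O(\varepsilon_k)=F_k^++O(\varepsilon_k).$$

Let $Q_k$ be the matrix of $\mathcal T_{s_k}$ if the step is accepted, and $I$ otherwise. Then

$$Q_k^TF_{k+1}Q_k=(\tilde B_{k+1}-A_k)+(A_k-Q_k^TA_{k+1}Q_k).$$

The last term is $O(\varepsilon_k+\varepsilon_{k+1})$ because $Q_k=I+O(\|s_k\|)$. □

We can now prove the boundedness that is assumed in [HAG15, BKS96]. The function $V$ supplies a bounded deterioration inequality in the spirit of [BDM73]. The lower bound on the radius follows Powell's treatment of unbounded model Hessians [Pow84].

**Lemma 3.5.** *Whatever the number of skipped updates, $\{B_k\}$ is bounded and $\{x_k\}$ converges at least r-linearly. The sum of $\eta_k$ over the iterations without a skip is finite.*

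*Proof.* By (13) and (15),

$$V(F_{k+1})\le V(F_k)-\eta_k\mathbf 1_{\{\text{no skip at }k\}}+C(\varepsilon_k+\varepsilon_{k+1}).\tag{16}$$

Since $\varepsilon_k\to0$, the numbers $M_k=1+\max_{j\le k}\|B_j\|$ satisfy $M_k=o(k)$. From (5), (9) and (10),

$$m_k(0)-m_k(s_k)\ge a_1h_k\min\{\Delta_k,h_k/M_k\},\qquad|f(R_{x_k}(s_k))-m_k(s_k)|\le CM_k\Delta_k^2.$$

So there is $a_2\in(0,1]$ such that $\rho_k\ge1/2$ whenever $\Delta_k\le a_2h_k/M_k$. As $h_k/M_k$ is nonincreasing, induction gives

$$\Delta_k\ge a_3h_k/M_k,\qquad a_3=\min\{\tau_1a_2,\ \Delta_0M_0/h_0\}.$$

Every accepted step therefore satisfies $h_k^2-h_{k+1}^2\ge ca_1a_3h_k^2/M_k$, and hence $h_{k+1}\le h_k\exp(-a_4/M_k)$.

Choose $b\in(0,1/2)$ such that $\vartheta=\tau_2^{2b}\tau_1^{1-2b}<1$. If fewer than $2bk$ of the first $k$ steps are accepted, then $\Delta_k\le\Delta_0\vartheta^k$. Otherwise at least $bk$ steps with indices in $[\lfloor bk\rfloor,k)$ are accepted. Consequently

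$$h_k\le\max\big\{CM_k\vartheta^k,\ \ h_{\lfloor bk\rfloor}\exp(-a_4bk/M_k)\big\}.\tag{17}$$

Put $t_k=(k+1)^{2/\alpha}h_k$. We have $k/M_k\to\infty$ and $k+1\le(2/b)(\lfloor bk\rfloor+1)$. Thus (17) gives $t_k\le\max\{1,t_{\lfloor bk\rfloor}\}$ for all large $k$, and $\{t_k\}$ is bounded.

It follows that $\sum h_k^\alpha<\infty$, and $\sum\varepsilon_k<\infty$ by Lemma 3.3. Summing (16) proves the claims on $B_k$ and $\eta_k$. With $M_k$ bounded, (17) gives r-linear convergence. □

If finitely many updates are skipped, Lemma 3.5 yields the Dennis–Moré condition [DM74] along the whole sequence.

**Lemma 3.6.** *Suppose that finitely many updates are skipped. Then $\eta_k\to0$. For all large $k$, the step $s_k$ is accepted, $\|s_k\|\le Ce_k$, and*

$$e_{k+1}\le C(\eta_k+e_k^\alpha)\,e_k.\tag{18}$$

*Proof.* Lemma 3.5 gives $\eta_k\to0$, so $\|(B_k-H)u_k\|\le\eta_k+C\varepsilon_k\to0$. For large $k$ we thus have $s_k^TB_ks_k\ge a_5\|s_k\|^2$. Since $m_k(s_k)<m_k(0)$, this implies $\|s_k\|\le C\|g_k\|\le Ce_k$.

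Condition (5) and the boundedness of $B_k$ now give $m_k(0)-m_k(s_k)\ge a_6\|s_k\|^2$. By (9), $f(R_{x_k}(s_k))-m_k(s_k)=o(\|s_k\|^2)$. Hence $\rho_k\to1$. Eventually all steps are accepted and the radius does not decrease, so that $\|s_k\|\le0.8\Delta_k$ for large $k$. Finally,

$$Q_k^Tg_{k+1}=g_k+y_k=(g_k+B_ks_k)+r_k,$$

and (6) and (10) give (18). □

The next lemma is the central estimate. With uniformly independent steps one would bound each $\eta_k$ separately. Here we bound products of them: by (12), a step with a large $\eta_k$ reduces the quantities $\pi_i(F_k)$ correspondingly.

**Lemma 3.7.** *Suppose that finitely many updates are skipped. There are $K\ge1$ and $k_0$ such that $\{e_k\}_{k\ge k_0}$ is nonincreasing and*

$$e_{k+m}\le K^{m+1}e_k\prod_{0\le j<m-d}e_{k+j}^\alpha\qquad(k\ge k_0,\ m\ge0).\tag{19}$$

*Proof.* By Lemma 3.6, we can choose $k_0$ and $C_1$ such that, for $k\ge k_0$, no update is skipped, (18) holds, $e_{k+1}\le e_k\le1$, and $\|N_k\|\le C_1e_k^\alpha$. Fix $k\ge k_0$ and put

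$$\omega_j=e_{k+j}^\alpha,\qquad E_n=\prod_{0\le j<n}\omega_j,\qquad\Theta_m=\prod_{0\le j<m}(\eta_{k+j}+\omega_j).$$

Empty products equal $1$, so $E_n=1$ for $n\le0$. Since $1\ge\omega_0\ge\omega_1\ge\cdots$,

$$\omega_mE_n\le E_{n+1}\qquad\text{for every integer }n\le m.\tag{20}$$

Let $K_1$ be the larger of $2K_0(1+C_1)^d$ and $\sup_j(1+\|F_j\|)^d$. We claim that

$$\Theta_m\,\pi_i(F_{k+m})\le K_1^{m+1}E_{m-d+i}\qquad(0\le i\le d).\tag{21}$$

This holds for $m=0$. Assume it for some $m$, and write $F=F_{k+m}$. For $0\le l\le d$, we use (12), (21), (20) and $\pi_{d+1}=0$ to get

$$\Theta_{m+1}\pi_l(F^+)\le K_0\Theta_m\big(\pi_{l+1}(F)+\omega_m\pi_l(F)\big)\le2K_0K_1^{m+1}E_{m+1-d+l}.$$

By (15) and Weyl's inequality,

$$\pi_i(F_{k+m+1})\le\prod_{j=1}^i\big(\sigma_j(F^+)+C_1\omega_m\big)\le\sum_{l=0}^i\binom il\pi_l(F^+)(C_1\omega_m)^{i-l}.$$

Since $m-d+i\le m$, applying (20) $i-l$ times gives $\omega_m^{i-l}E_{m+1-d+l}\le E_{m+1-d+i}$. Therefore

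$$\Theta_{m+1}\pi_i(F_{k+m+1})\le2K_0(1+C_1)^dK_1^{m+1}E_{m+1-d+i},$$

which completes the induction.

Taking $i=0$ in (21) gives $\Theta_m\le K_1^{m+1}E_{m-d}$. By (18), $e_{k+m}\le C^m\Theta_me_k$, and (19) follows. □

We can now state the main result, which strengthens [HAG15, Theorem 3.18] and [BKS96, Theorem 2.7].

**Theorem 3.8.** *Let Assumptions 3.1–3.4 hold. Suppose that Algorithm 1 uses the skip option and skips finitely many updates, or that it uses the probe option. Then:*

*(i) the sequence $\{\mathcal B_k\}$ is bounded, and $\sum_k e_{k+1}/e_k<\infty$, so the convergence is q-superlinear;*

*(ii) there are $\Lambda\ge1$ and $k_0$ such that*

$$\Lambda e_{k+m}\le(\Lambda e_k)^{q_m}\qquad(k\ge k_0,\ m\ge0),$$

*and in particular $e_{k+d+1}=O(e_k^{1+\alpha})$;*

*(iii) the r-order is at least $\varphi$.*

*Proof.* Under either hypothesis, Lemmas 3.6 and 3.7 apply. Part (i) follows from Lemma 3.5 and (18).

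For (ii), let $\Lambda=K^{(d+2)/\alpha}$ and use induction on $m$. If $m\le d$, the claim reads $e_{k+m}\le e_k$, which holds for $k\ge k_0$. If $m>d$, then $m+1\le(d+2)(m-d)$, so (19) and (7) give

$$\Lambda e_{k+m}\le\Lambda e_k\prod_{0\le j<m-d}(\Lambda e_{k+j})^\alpha\le(\Lambda e_k)^{1+\alpha\sum_{0\le j<m-d}q_j}=(\Lambda e_k)^{q_m}.$$

For (iii), fix $k\ge k_0$ with $\Lambda e_k<1$ and use $q_m\ge\varphi^{m-d}$. □

## 4 Sharpness of the analysis

In this section $\mathcal M=\mathbb R^d$, $R_x(s)=x+s$, and the transport is the identity. We first prescribe a trajectory and then realize it by adding disjoint bump functions to a quadratic. This realization technique is used for BFGS by Liu, Li and Wen [LLW26] and by Xu and Hu [XH26], who also repeat finite cycles at smaller and smaller scales. An earlier lower bound on a quasi-Newton q-order is due to Yuan [Yua84].

### 4.1 A block of slow iterations

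The main difficulty is to keep the test in Step 3 satisfied. Our steps will follow a periodic system of directions, known in the geometry of orthoschemes as a Napier cycle [ImH90].

**Lemma 4.1.** *Let $\gamma=1/(2\cos\frac\pi{d+2})$, so that $\gamma>1/2$. There are unit vectors $v_j\in\mathbb R^d$, $j\in\mathbb Z$, such that*

$$v_{j+d+2}=v_j,\qquad|v_j^Tv_{j+1}|=\gamma,\qquad v_i^Tv_j=0\ \text{ if }2\le|i-j|\le d,$$

*and any $d$ consecutive ones are linearly independent.*

*Proof.* Let $S$ be the cyclic shift matrix of order $d+2$ with one nonzero entry negated. The matrix $I-\gamma(S+S^T)$ has the eigenvalues $1-2\gamma\cos\frac{(2j+1)\pi}{d+2}$, $0\le j\le d+1$. It is thus positive semidefinite of rank $d$, and so it is the Gram matrix of $d+2$ unit vectors in $\mathbb R^d$. Extend them periodically. The Gram matrix of $d$ consecutive vectors is tridiagonal with off-diagonal entries $\pm\gamma$. Its least eigenvalue is $1-2\gamma\cos\frac\pi{d+1}>0$. □

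Given $\delta>0$, call a sequence of positive weights $\{\beta_j\}_{j\ge0}$ *admissible* if

$$\beta_0\le\delta,\qquad\beta_{j+1}\le4^{-j}\delta^2\beta_j.$$

Given also a symmetric $B_0$ and a vector $g_0\neq0$, define for $k\ge0$

$$\begin{gathered}s_k=-B_k^{-1}g_k,\qquad u_k=\frac{s_k}{\|s_k\|},\qquad F_k=\Big(\sum_{j=-d}^{k-1}\frac{u_ju_j^T}{\beta_{j+d}}\Big)^{-1},\\ F_k^+=F_k-\frac{F_ku_ku_k^TF_k}{u_k^TF_ku_k},\qquad g_{k+1}=-F_ks_k,\qquad B_{k+1}=B_k-F_k+F_k^+.\end{gathered}\tag{22}$$

Here the $v_j$ are transformed orthogonally so that $v_0=u_0$, and $u_j=v_j$ for $j<0$. Among the weights, only $\beta_0,\dots,\beta_{k+d-1}$ affect $F_k$ and $s_{k+1}$. Note also that $0\preceq F_k^+\preceq F_k$.

**Lemma 4.2.** *There are $\delta\in(0,0.1]$ and $C_0\ge1$, depending only on $d$, with the following property. If the weights are admissible and $\|B_0-I\|\le\delta$, then (22) is well defined and, for all $k\ge0$,*

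$$u_k^TF_ku_k\ge\tfrac12\|F_ku_k\|,\qquad\|F_k\|\le C_0\beta_k,\qquad\frac{\beta_k}{C_0}\le\frac{\|s_{k+1}\|}{\|s_k\|}\le C_0\beta_k,\tag{23}$$

$$\|F_{k+1}-F_k^+\|\le4\beta_{k+d}.\tag{24}$$

*Proof.* In this proof all constants depend only on $d$. For unit vectors, put $\angle(u,v)=\min\{\|u-v\|,\|u+v\|\}$. Let $\delta_j=2^{-j}\delta$ for $j\in\mathbb Z$. Admissibility gives $\beta_j\le\delta_j$ and $\beta_{j+1}\le\delta_j^2\beta_j\le\beta_j/2$.

We prove by induction that $\angle(u_j,v_j)\le t$ for all $j$, where a small $t>0$ is fixed first and $\delta$ afterwards. This holds for $j\le0$. Assume it for $j\le k$, and assume the estimates derived below for the indices less than $k$.

By Lemma 4.1, if $t$ is small, the least singular value of $[u_{k-d},\dots,u_{k-1}]$ is at least a constant $\mu>0$. Let $n$ be a unit vector orthogonal to $u_j$ for $k-d<j<k$. Every unit vector $z$ then satisfies

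$$\angle(z,n)\le C\max_{k-d<j<k}|z^Tu_j|.\tag{25}$$

(For $d=1$ both sides are zero.) Taking $z=v_{k+1}$ gives $|n^Tu_k|\ge\gamma-Ct$. We fix $t$ so that this lower bound exceeds $1/2$.

We first show that $F_k$ is nearly of rank one. The last $d$ terms of the sum in (22) give $\|F_k\|\le\beta_k/\mu^2$. Moreover,

$$n^TF_k^{-1}n\le\sum_{i=0}^k1/\beta_i\le2/\beta_k,$$

so the Cauchy–Schwarz inequality gives $b:=n^TF_kn\ge\beta_k/2$. For $k-d<j<k$, the relation $F_k^{-1}\succeq u_ju_j^T/\beta_{j+d}$ implies $\|F_k^{1/2}u_j\|^2\le\beta_{j+d}\le\beta_{k+1}$. Therefore

$$\|F_k(I-nn^T)\|\le C\sqrt{\beta_k\beta_{k+1}}\le C\delta_k\beta_k,$$

and

$$F_k=b\,(nn^T+O(\delta_k)),\qquad\beta_k/2\le b\le\beta_k/\mu^2.\tag{26}$$

If $\delta$ is small, (26) gives the first inequality of (23). It also gives $\|F_ku_k\|\asymp\beta_k$ and $\angle(F_ku_k/\|F_ku_k\|,n)\le C\delta_k$. In addition,

$$\|B_{k+1}-I\|\le\delta+\sum_{j=0}^k\|F_j\|\le C\delta\le0.1.$$

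Since $B_{k+1}s_{k+1}=F_ks_k$, the rest of (23) follows.

It remains to locate $u_{k+1}$. Put $B_i=B_0$ for $i<0$. We have

$$|u_j^TB_iu_i|\le C\delta_i\qquad(2\le i-j\le d,\ \ i\le k+1).\tag{27}$$

For $i\ge1$, this holds because $B_iu_i$ is parallel to $F_{i-1}u_{i-1}$, whose direction was estimated above. For $i\le0$, it follows from $v_j^Tv_i=0$ and $\|B_0-I\|\le\delta$.

Now let $k-d<i<k$. Then $\delta_i\le2^d\delta_k$ and $\|B_{k+1}-B_i\|\le C\delta_k$. Two applications of (27) give

$$|u_i^TB_{k+1}u_{k+1}|\le C\delta_k,\qquad|u_i^TB_{k+1}u_{k-d-1}|\le C\delta_k.$$

By (25), the directions of $B_{k+1}u_{k+1}$ and $B_{k+1}u_{k-d-1}$ both lie within $C\delta_k$ of $\pm n$. As $\|B_{k+1}-I\|\le0.1$, we conclude that

$$\angle(u_{k+1},u_{k-d-1})\le C\delta_k.$$

Sum these bounds along the residue class of $k+1$ modulo $d+2$, down to a nonpositive index. By periodicity of the $v_j$, we obtain $\angle(u_{k+1},v_{k+1})\le2C\delta$. This is at most $t$ if $\delta$ is small, and the induction is complete.

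Finally, let $a=u_k^TF_ku_k$. The Sherman–Morrison formula gives

$$\|F_{k+1}-F_k^+\|=\frac{\|F_ku_k\|^2\beta_{k+d}}{a(a+\beta_{k+d})}\le4\beta_{k+d},$$

which is (24). □

### 4.2 A run that attains every exponent

**Theorem 4.3.** *Let $d\ge1$, $\alpha\in(0,1]$ and $\nu\in(0,1/2]$, and let the other parameters of Algorithm 1 be arbitrary. There are a strongly convex $f\in C^2(\mathbb R^d)$ with $\alpha$-Hölder continuous Hessian and a point $x_0$ such that Algorithm 1, with $B_0=I$ and exact subproblem solutions, has the following properties.*

*(i) Assumptions 3.1–3.4 hold, every step is accepted, the test in Step 3 always succeeds, and $\|B_k-I\|\le0.1$ for all $k$.*

*(ii) The $m$-step q-order equals $q_m$ for every $m$, and the r-order equals $\varphi$.*

*Proof.* We concatenate finite blocks of the recursion (22), numbered $p=1,2,\dots$, and then construct $f$. Choose $\kappa>0$ so small that $\kappa\le\Delta_0$, $2C_0\kappa\le\delta$, and

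$$(C_0\kappa\,2^{-j(j-1)})^\alpha\le4^{-j-d}\delta^2\qquad\text{for all }j\ge0.\tag{28}$$

*Starting a block.* Let block $p$ begin at iteration $k_p$, and number its iterations from $0$. We suppose that $\|B_0-I\|\le\delta$ and that admissible leading weights $\beta_0,\dots,\beta_{d-1}$ have been chosen, with $\beta_0\le2^{-p}\kappa$. We also suppose that the first step is so short that

$$\|s_0\|^\alpha\le4^{-d}\delta^2\beta_{d-1},\qquad\log\frac1{\|s_0\|}\ge pD,\quad\text{where }D=\frac{\log C_0}\alpha+\sum_{j=0}^{d-1}\log\frac{C_0}{\beta_j}.\tag{29}$$

For $p=1$, take $B_0=I$ and choose $g_0$ after the leading weights. Choose the last index $J\ge\max\{p,d\}$ of the block so large that

$$\big(2\varphi^J\log(1/\|s_0\|)\big)^{1/(k_p+J)}\le\varphi+1/p.\tag{30}$$

*The slow part.* Set $\beta_{j+d}=\|s_j\|^\alpha$ for $0\le j<J-d$. These weights are admissible. For $\beta_d$ this follows from (29). For the later ones it follows inductively from (23) and (28), since $\beta_j\le\kappa2^{-j(j-1)}$.

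For $0\le m\le J$, put

$$L_m=\|s_0\|\prod_{0\le j<m}\frac{\beta_j}{C_0},\qquad\ell_m=\log\frac1{L_m}+\frac{\log C_0}\alpha.$$

By (23), $\|s_m\|\ge L_m$ for every admissible choice of the remaining weights. In particular $\log(C_0/\beta_{j+d})\le\alpha\ell_j$ for $0\le j<J-d$, and so

$$\ell_m\le\log\frac1{\|s_0\|}+D+\alpha\sum_{0\le j<m-d}\ell_j.$$

Comparing with (7) and using (29), we get

$$\log\frac1{\|s_m\|}\le\ell_m\le\Big(1+\frac1p\Big)q_m\log\frac1{\|s_0\|}\qquad(0\le m\le J).\tag{31}$$

*Joining the next block.* First choose admissible leading weights $\beta_0',\dots,\beta_{d-1}'$ for block $p+1$, with $\beta_0'\le\min\{2^{-p-1}\kappa,L_J^\alpha\}$. Then choose an admissible $\beta_J\le L_J^\alpha$ so small that every nonzero step of norm at most $C_0\beta_J$ satisfies (29) for block $p+1$. Continue the weights of block $p$ in any admissible way.

Block $p+1$ starts from $(B_{J+1},g_{J+1})$. Its first step is $s_{J+1}$, whose norm is at most $C_0\beta_J\|s_J\|\le C_0\beta_J$. During block $p$ the matrix $B_k$ moves by at most $\sum_j C_0\beta_j\le2^{-p}\delta$. Hence $\|B_k-I\|\le\delta$ throughout, and the construction continues indefinitely.

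For $j<J$ we have $\beta_{j+d}\le\|s_j\|^\alpha$. This holds by definition if $j+d<J$, and otherwise because $\beta_{j+d}\le\beta_J\le L_J^\alpha$. At the junction, both $F_J^+$ and the first matrix $F$ of the next block have norm at most $C_0L_J^\alpha$. In the global numbering, (23) and (24) therefore give

$$\|F_{k+1}-F_k^+\|\le4C_0\|s_k\|^\alpha,\qquad\|s_{k+1}\|\le\|s_k\|/10\qquad(k\ge0).\tag{32}$$

*The objective function.* From here on, constants depend only on $d$ and $\alpha$. Put $A_k=B_k-F_k$. By (22),

$$g_{k+1}-g_k=A_ks_k,\qquad A_{k+1}-A_k=F_k^+-F_{k+1}.$$

By (32), $A_k$ converges to a symmetric matrix $H$, and $\|A_k-H\|\le C\|s_k\|^\alpha$. Since $F_k\to0$, we have $\|H-I\|\le0.1$.

Let $x_k=-\sum_{j\ge k}s_j$. Then $\|x_{k+1}\|\le\|s_k\|/9$ and $\frac89\|s_k\|\le\|x_k\|\le\frac{10}9\|s_k\|$. Since $g_k\to0$, the vectors

$$\xi_k:=g_k-Hx_k=-\sum_{j\ge k}(A_j-H)s_j$$

satisfy $\|\xi_k\|\le C\|x_k\|^{1+\alpha}$. Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $1/2$. Define

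$$f(x)=\tfrac12x^THx+\sum_k\psi_k(x),\qquad\psi_k(x)=\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\,\xi_k^T(x-x_k).$$

The supports of the $\psi_k$ are disjoint and exclude $0$. Also $\|\mathrm D^j\psi_k\|\le C\|x_k\|^{2+\alpha-j}$ for $0\le j\le3$, so the series converges in $C^2$. The bounds for $j=2$ and $j=3$ show that the $\nabla^2\psi_k$ are uniformly $\alpha$-Hölder. Any two points meet at most two supports, so $\nabla^2f$ is $\alpha$-Hölder as well.

Moreover, $\|\nabla^2f-H\|\le C\|x_0\|^\alpha\le C\kappa$. If $\kappa$ was chosen small enough, $f$ is strongly convex. Its minimizer is $0$, and

$$\nabla f(x_k)=g_k,\qquad f(x_k)=\tfrac12x_k^THx_k.$$

*Identification of the run.* For the constructed steps,

$$\rho_k=\frac{s_k^THs_k-2s_k^THx_{k+1}}{s_k^TB_ks_k}\ge\frac{0.9-2.2/9}{1.1}>\frac12.$$

So every step is accepted and the radius never decreases. Since $\|s_k\|\le\kappa\le\Delta_0$ and $B_k$ is positive definite, $s_k=-B_k^{-1}g_k$ is the unique solution of the subproblem. It satisfies (6) for every $\theta$, and (5) with $c_1=1/2$ and $c_2=1$. As $r_k=-F_ks_k$, (23) shows that the test in Step 3 succeeds, and the SR1 update is the one in (22). This proves (i).

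Finally, $e_k\asymp\|s_k\|$. Along the indices $k_p$, (31) shows that the $m$-step q-order is at most $q_m$. Along the last indices of the blocks, (30), (31) and $q_J\le\varphi^J$ show that the r-order is at most $\varphi$. Theorem 3.8 gives the reverse inequalities. □

For $\alpha=1$, this run satisfies every hypothesis of [HAG15, Theorem 3.18]. The exponents are therefore the best possible under those hypotheses too, even with exact subproblem solutions.

### 4.3 The effect of skipping

Our last result shows that the r-linear rate of Lemma 3.5 is all that the skip option guarantees in general.

**Proposition 4.4.** *Let $d\ge2$, $\nu\in(0,1)$, $\lambda\in(0,1)$, and $f(x)=\frac12\|x\|^2$. Take*

$$B_0=\operatorname{diag}\Big(\frac1{1-\lambda},\frac1{1+\lambda},1,\dots,1\Big),\qquad x_0=t\,\big(\sqrt{1+\lambda},\sqrt{1-\lambda},0,\dots,0\big)^T,$$

*with $t>0$ small. With the skip option and exact subproblem solutions, Algorithm 1 skips every update, and $e_k=\lambda^ke_0$.*

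*Proof.* Suppose that $B_k=B_0$ and $x_k=(a,b,0,\dots,0)^T$, with $(1-\lambda)a^2=(1+\lambda)b^2\neq0$. The step $s_k=-B_0^{-1}x_k$ gives

$$r_k=x_k+s_k=(\lambda a,-\lambda b,0,\dots,0)^T\ne0,\qquad s_k^Tr_k=0.$$

Hence the update is skipped and $\rho_k=1$. The next iterate has the same form, and its norm is $\lambda\|x_k\|$. The radius never decreases, so all these steps are feasible if $t$ is small. □

## 5 Conclusion

When finitely many updates are skipped, the worst-case $m$-step q-order of RTR-SR1 is the number $q_m$ in (2), and its worst-case r-order is the positive root of $\varphi^{d+1}=\varphi^d+\alpha$. The Hessian approximations need not be assumed bounded. The probe option makes the assumption on skipped updates unnecessary, at the price of a second gradient at the affected iterations.

The results are asymptotic: $\Lambda$ and $k_0$ depend on the run, and our constants grow rapidly with $d$ and $1/\nu$. Sharpness is proved for $\nu\le1/2$, which includes the values used in practice. If the Hessian is Lipschitz but $\theta<1$ in (6), Theorem 3.8 applies with $\alpha=\theta$, and we do not claim that its exponents are optimal in that case.
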